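# How Far a Line Search Can Improve Newton-Type Projection Methods for Lipschitz Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Xue [13] equipped an inertial Newton-type projection method with a new line search and reported an iteration-complexity bound of $O(\epsilon^{-2})$. We study the best bound that any line search can give this method. The mapping is Lipschitz continuous, the regularization is proportional to the $\lambda$th power of the residual with $\lambda>0$, and the worst case is taken over bounded positive semidefinite matrices. In the plane, we introduce an angular line search that needs $O(\epsilon^{-1-5\lambda/2})$ iterations for pseudo-monotone mappings and $O(\epsilon^{-1-3\lambda})$ for quasar-monotone mappings. The first exponent is optimal among all line searches, even for monotone mappings. The second is optimal among line searches that do not step past a point where the direction ceases to be a descent direction. In dimension three or more, the optimal exponent is $2+4\lambda$ for all three classes, so no line search attains $O(\epsilon^{-2})$. The lower bounds allow arbitrary relaxation in $(0,2)$ and arbitrary nonnegative inertia bounded by a constant less than one. For symmetric matrices, the same statements hold with $\lambda/2$ in place of $\lambda$.

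**Keywords** Quasar-monotone nonlinear equations, Pseudo-monotonicity, Newton-type projection method, Line search, Iteration complexity, Lower bounds

## Contents

1. Introduction
2. Algorithm
3. Convergence Result
   - 3.1. Global Convergence
   - 3.2. Iteration-Complexity Analysis
4. Worst-Case Problems
   - 4.1. Construction
   - 4.2. Lower Bounds
   - 4.3. Exact Jacobians and the Adaptive Line Search
5. Conclusions

# 1 Introduction

This paper concerns the system of nonlinear equations

$$F(x)=0, \tag{1.1}$$

where $n\ge2$, the mapping $F:\mathbb R^n\to\mathbb R^n$ is continuous, and the solution set $\Omega$ is nonempty. A point $x$ is an *$\epsilon$-solution* if $\|F(x)\|\le\epsilon$. The mapping is called

- *monotone* if $(F(x)-F(y))^\top(x-y)\ge0$ for all $x,y$;
- *pseudo-monotone* if $F(y)^\top(x-y)\ge0$ implies $F(x)^\top(x-y)\ge0$;
- *quasar-monotone* if

$$F(x)^\top(x-x^*)\ge0\qquad\forall x\in\mathbb R^n,\ x^*\in\Omega. \tag{1.2}$$

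Each property implies the next.

Newton-type projection methods go back to Solodov and Svaiter [11]. They compute a regularized Newton direction, search along it for a hyperplane separating the iterate from $\Omega$, and project onto that hyperplane. Yin et al. [14] added inertia and relaxation and, as reported in [13], obtained a bound of $O(\epsilon^{-4})$ iterations. Xue [13] used a regularization proportional to $\|F\|^\lambda$ together with the backtracking test

$$-F(x+td)^\top d\ge\sigma t\max\{\varkappa_1\|F(x+td)\|\|d\|,\ \varkappa_2\|d\|^2\}, \tag{1.3}$$

where $\sigma,\varkappa_1,\varkappa_2>0$, and reported $O(\epsilon^{-2})$ iterations under (1.2) and local Lipschitz continuity. However, the constant $Q_7$ in [13, Theorem 3.4] contains the inverse fourth power of a step size bound proportional to $\epsilon^\lambda$. That argument therefore gives $O(\epsilon^{-2-4\lambda})$. This leaves open the question behind [13]: how much can the line search improve the complexity?

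Related results concern other algorithms. Extragradient methods need $O(\epsilon^{-2})$ iterations for Lipschitz mappings under (1.2) [3]. On monotone problems, this order cannot be improved by the stationary linear iterations studied in [4], while anchoring gives $O(\epsilon^{-1})$ [15]. Second-order methods are faster when the Jacobian of a monotone mapping is Lipschitz continuous [8, 6]. An ellipsoid-type method for the Minty condition runs in time polynomial in $n$ and $\log(1/\epsilon)$ [1]. Thus the question is about the projection framework, and not about the oracle complexity of (1.1).

We answer it by the matching upper and lower bounds in Table 1. Throughout,

$$\mu:=\lambda\ \text{ for general positive semidefinite matrices},\qquad \mu:=\lambda/2\ \text{ for symmetric ones}.$$

Table 1: Best achievable worst-case iteration count of Algorithm 1 for Lipschitz mappings

| Dimension | Mappings | Step sizes allowed | Iterations |
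|---|---|---|---|
| $n=2$ | monotone or pseudo-monotone | all | $\Theta(\epsilon^{-1-5\mu/2})$ |
| $n=2$ | quasar-monotone | local (Remark 2.1) | $\Theta(\epsilon^{-1-3\mu})$ |
| $n\ge3$ | any of the three classes | all | $\Theta(\epsilon^{-2-4\mu})$ |

The two planar rows are the main results. More precisely:

(i) One angular line search attains all three upper bounds, and it can be implemented with $O(\log(1/\epsilon))$ evaluations per iteration. In contrast, (1.3) can need order $\epsilon^{-2-4\mu}$ iterations already in the plane.

(ii) The lower bounds hold even when step sizes, inertia and relaxation are chosen with full knowledge of $F$. The first two rows separate pseudo-monotonicity from quasar-monotonicity by a power of $\epsilon$ for local step sizes.

(iii) For deterministic rules using finitely many evaluations, the monotone lower bounds persist when the matrices are exact Jacobians.

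Some of the techniques have known sources. Requiring the field to change along the step is in the spirit of Wolfe's curvature condition [12]. Counting with the invariant measure on lines is Crofton's device [10], and related mean-width arguments bound the length of steepest descent curves [7]. Fitting a mapping to prescribed oracle answers is standard [9, 2], and local modifications that hide derivative information are used for fixed-point problems in [5].

Section 2 states the framework and the angular line search. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

# 2 Algorithm

We first state the method of [13] with the step size left free, and then introduce our line search. Write $\hat v:=v/\|v\|$ and $\hat F(x):=F(x)/\|F(x)\|$. A matrix $M$, symmetric or not, is positive semidefinite if $v^\top Mv\ge0$ for all $v$.

---

**Algorithm 1** Newton-type projection framework

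**Step 0.** Take $x_0=x_{-1}$, $\alpha,p\in[0,1)$, $\lambda,Q>0$, $0<\xi_{\min}\le\xi_{\max}$, and a tolerance $\epsilon$. Set $k:=0$.

**Step 1.** Choose $\alpha_k\in[0,\alpha]$ and put $\tilde x_k=x_k+\alpha_k(x_k-x_{k-1})$. Stop if $x_k$ or $\tilde x_k$ is an $\epsilon$-solution.

**Step 2.** Put $\nu_k=\xi_k\|F(\tilde x_k)\|^\lambda$ with $\xi_k\in[\xi_{\min},\xi_{\max}]$. Given a positive semidefinite $M_k$ with $\|M_k\|\le Q$, obtain $d_k$ satisfying

$$\|F(\tilde x_k)+(M_k+\nu_kI)d_k\|\le p\min\{\sqrt n,\ \nu_k\|d_k\|\}. \tag{2.1}$$

**Step 3.** Search the ray $\{\tilde x_k+td_k:t\ge0\}$. Stop if an $\epsilon$-solution is found on it. Otherwise choose $t_k>0$ such that $z_k=\tilde x_k+t_kd_k$ satisfies $F(z_k)^\top d_k<0$.

**Step 4.** Choose $\rho_k\in(0,2)$ and put

$$x_{k+1}=\tilde x_k-\rho_k\delta_k\hat F(z_k),\qquad \delta_k:=\hat F(z_k)^\top(\tilde x_k-z_k). \tag{2.2}$$

Increase $k$ by one and go to Step 1.

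---

**Remark 2.1** (i) The inequality in Step 3 only requires the hyperplane to separate $\tilde x_k$ strictly from $\Omega$. Every step accepted by (1.3) satisfies it.

(ii) We call $t_k$ *local* if $F(\tilde x_k+td_k)^\top d_k<0$ for all $t\in[0,t_k]$. If $F$ is pseudo-monotone, every step size allowed in Step 3 is local.

(iii) As in [13], an upper bound must hold for all matrices and directions allowed in Step 2.

**Lemma 2.1** The cosine $c_k:=-\hat F(\tilde x_k)^\top\hat d_k$ satisfies

$$c_k\ge\frac{1-p}{1+p}\Big(\frac{\nu_k}{Q+\nu_k}\Big)^{\mu/\lambda}\ge c(\epsilon):=\frac{1-p}{1+p}\Big(\frac{\xi_{\min}\epsilon^\lambda}{Q+\xi_{\min}\epsilon^\lambda}\Big)^{\mu/\lambda}. \tag{2.3}$$

In particular, $c_k>0$, and $c(\epsilon)=\Theta(\epsilon^\mu)$ as $\epsilon\to0$.

**Proof.** By (2.1), $d_k\neq0$. Put $A=M_k+\nu_kI$ and $E=d_k^\top Ad_k\ge\nu_k\|d_k\|^2$. Then $\|Ad_k\|\ge\nu_k\|d_k\|$, so (2.1) gives

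$$-F(\tilde x_k)^\top d_k\ge(1-p)E,\qquad \|F(\tilde x_k)\|\le(1+p)\|Ad_k\|.$$

Now use $\|Ad_k\|\le(Q+\nu_k)\|d_k\|$ in general, and $\|Ad_k\|^2\le(Q+\nu_k)E$ in the symmetric case. The second inequality in (2.3) follows from $\|F(\tilde x_k)\|>\epsilon$. $\square$

We now define the **angular line search**. Put $\eta_k:=c_k/12$, and let $\phi(t)\in[0,\pi]$ be the angle between $F(\tilde x_k)$ and $F(\tilde x_k+td_k)$. Find positive $t^{(1)},t^{(2)},t^{(3)}$ with

$$(2j-1)\eta_k\le\phi(t^{(j)})\le2j\eta_k,\qquad j=1,2,3. \tag{2.4}$$

If $n\ge3$, take $t_k=t^{(1)}$. If $n=2$, two of the three values of $F$, with indices $i<j$, are turned from $F(\tilde x_k)$ in the same rotational sense. Take $t_k=t^{(i)}$, and call $z_k'=\tilde x_k+t^{(j)}d_k$ the *witness*.

Algorithm 1 with this search, $\alpha_k=0$ and $\rho_k=1$ is called the *angular projection (AP) method*. We will often use two facts. First, $\sin\theta\ge0.99\,\theta$ for $0\le\theta\le1/12$. Second, every unit vector $v$ within angle $6\eta_k$ of $F(\tilde x_k)$ satisfies

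$$6\eta_k\le-v^\top\hat d_k\le18\eta_k. \tag{2.5}$$

**Lemma 2.2** Let $F$ be quasar-monotone and $\operatorname{dist}(\tilde x_k,\Omega)\le R$.

(i) Either the search ray contains an $\epsilon$-solution, or the smallest step sizes satisfying (2.4) exist and are local.

(ii) If $F$ is $L$-Lipschitz and $0<\epsilon\le1/2$, then $O(\log(1/\epsilon))$ evaluations suffice to find step sizes satisfying (2.4) or an $\epsilon$-solution. The constant depends only on $L$, $R$ and the parameters in Step 0.

**Proof.** Let $y=\tilde x_k+td_k$ and $s=t\|d_k\|$, and let $x^*$ be a solution nearest to $\tilde x_k$. If $F(y)\ne0$ and $\phi(t)\le6\eta_k$, then (1.2) and (2.5) give

$$R\ge\hat F(y)^\top(\tilde x_k-x^*)\ge\hat F(y)^\top(\tilde x_k-y)\ge6\eta_ks.$$

Hence $\phi(t)>6\eta_k$ once $s>R/(6\eta_k)$. Part (i) follows from the intermediate value theorem and (2.5).

For (ii), stop whenever an evaluated point is an $\epsilon$-solution. Double $s$, starting from $1$, until $\phi>6\eta_k$. Then bisect separately for each window in (2.4), keeping one endpoint below the window and one above it. The values of $F$ at these endpoints have norms above $\epsilon$ and make an angle above $\eta_k$. The endpoints are therefore at least $\epsilon\sin\eta_k/L$ apart. Since $\eta_k\ge c(\epsilon)/12$, doubling and bisection both end after $O(\log(1/\epsilon))$ evaluations. $\square$

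The results of Section 3 hold for every choice satisfying (2.4). They therefore cover both the local version in (i) and the bisection version in (ii).

# 3 Convergence Result

In this section, $F$ is quasar-monotone and the iterates are generated by the AP method, so $\tilde x_k=x_k$. Fix any $x^*\in\Omega$ and translate it to the origin. Put

$$r_k:=\|x_k\|,\qquad s_k:=\|z_k-x_k\|,\qquad \beta_k:=\hat F(z_k)^\top x_k.$$

## 3.1. Global Convergence

**Lemma 3.1** Every completed iteration satisfies

$$6\eta_ks_k\le\delta_k\le18\eta_ks_k,\qquad \beta_k\ge\delta_k,\qquad r_{k+1}^2\le r_k^2-\delta_k\beta_k. \tag{3.1}$$

If $n=2$, it also satisfies

$$\beta_k\ge r_k\sin\eta_k,\qquad r_k-r_{k+1}\ge\tfrac12\delta_k\sin\eta_k. \tag{3.2}$$

**Proof.** The bounds on $\delta_k$ follow from (2.5). By (1.2), $\beta_k-\delta_k=\hat F(z_k)^\top z_k\ge0$. By (2.2), $r_{k+1}^2=r_k^2-2\delta_k\beta_k+\delta_k^2$. This proves (3.1).

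Let $n=2$. By (1.2) and (2.5), both $\hat F(x_k)$ and $\hat F(z_k')$ lie in the half circle $\{v:\|v\|=1,\ v^\top x_k\ge0\}$. So does the short arc joining them. By (2.4) and the choice of the witness, $\hat F(z_k)$ lies on this arc at angular distance at least $\eta_k$ from both ends. Its angle with $x_k$ is therefore at most $\pi/2-\eta_k$, which gives $\beta_k\ge r_k\sin\eta_k$. Finally, (3.1) gives $r_k-r_{k+1}\ge\delta_k\beta_k/(2r_k)$. $\square$

**Theorem 3.1** With $\epsilon=0$, the AP method either stops at a solution or converges to one. Lipschitz continuity is not required.

**Proof.** Suppose that the method does not stop. By (3.1), $\{x_k\}$ is bounded and $\delta_k\to0$. If $\inf_k\|F(x_k)\|>0$, then $\inf_k\eta_k>0$ by (2.3), and hence $s_k\to0$. Uniform continuity on bounded sets then forces $\phi(t_k)\to0$, contradicting (2.4). Thus some accumulation point solves (1.1). Applying (3.1) with this point as $x^*$ shows that the whole sequence converges to it. $\square$

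## 3.2. Iteration-Complexity Analysis

**Assumption 3.1** The mapping $F$ is $L$-Lipschitz, $r_0\le R$, and $\epsilon>0$.

Let $K$ be the number of completed iterations, and put

$$\eta:=c(\epsilon)/12,\qquad \delta_*:=\epsilon\eta^2/L.$$

Since $Ls_k\ge\|F(z_k)-F(x_k)\|\ge\epsilon\sin\eta_k$, (3.1) yields

$$\delta_k\ge5\delta_*. \tag{3.3}$$

**Theorem 3.2** Under Assumption 3.1, $K\le L^2R^2\epsilon^{-2}\eta^{-4}=O(\epsilon^{-2-4\mu})$. If $n=2$, then

$$K\le LR\,\epsilon^{-1}\eta^{-3}=O(\epsilon^{-1-3\mu}).$$

**Proof.** By (3.1) and (3.3), each iteration decreases $r_k^2$ by at least $\delta_*^2$. If $n=2$, then by (3.2) it decreases $r_k$ by at least $\eta\delta_*$. $\square$

For the rest of this section, let $n=2$ and let $F$ be pseudo-monotone. The idea of the sharper bound is as follows. Along any line, the component of $F$ parallel to that line changes sign only once. Each iteration with little progress locates this sign change on a whole family of lines passing near the solution. There are too few such lines to support many of these iterations.

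For a unit vector $v$ and $\tau\in\mathbb R$, let $\Lambda(v,\tau):=\{y:v^\top y=\tau\}$. We measure sets of pairs $(v,\tau)$ by arc length in $v$ times length in $\tau$.

Let $e$ be $v$ rotated by $\pi/2$, and order the line in the direction $e$. By pseudo-monotonicity, every point of the line with $F^\top e<0$ precedes every point with $F^\top e\ge0$. If both kinds of points occur, let $y(v,\tau)$ denote the boundary point between them.

Call iteration $k$ *short* if $\delta_k\le\epsilon\eta/(20L)$. For a short iteration, let $\mathcal L_k$ consist of the pairs $(v,\tau)$ such that $v$ lies in the middle third of the short arc from $\hat F(x_k)$ to $\hat F(z_k)$ and

$$0<v^\top z_k-\tau<\eta_ks_k.$$

**Lemma 3.2** For a short iteration $k$, the set $\mathcal L_k$ has measure at least $\eta\delta_k/54$. For every $(v,\tau)\in\mathcal L_k$, the point $y(v,\tau)$ exists, and

$$0<v^\top x_k-\tau<4\delta_k,\qquad |\tau|\le10\beta_k,\qquad \|y(v,\tau)-x_k\|\le10\delta_k/\eta. \tag{3.4}$$

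**Proof.** The arc has length between $\eta_k$ and $4\eta_k$. So the measure is at least $\eta_k^2s_k/3\ge\eta\delta_k/54$. By (2.5) and (3.1),

$$0<v^\top x_k-\tau<19\eta_ks_k<4\delta_k.$$

By (3.1) and (3.2), it follows that $|\tau|\le\beta_k+4\eta_kr_k+4\delta_k\le10\beta_k$.

To locate the sign change, put $y_0=x_k$ and $y_1=z_k$. For $i=0,1$, write

$$a_i=v^\top y_i-\tau\in(0,19\eta_ks_k),\qquad \hat F(y_i)=\cos\theta_i\,v+\sin\theta_i\,e.$$

The angles $\theta_0,\theta_1$ have opposite signs, and $\eta_k/3\le|\theta_i|\le1/3$. Define

$$y_i':=y_i-a_iv+a_i\cot\theta_i\,e\in\Lambda(v,\tau).$$

Then $F(y_i)^\top(y_i'-y_i)=0$. Pseudo-monotonicity gives $F(y_i')^\top(y_i'-y_i)\ge0$, that is,

$$\cot\theta_i\;F(y_i')^\top e\ge F(y_i')^\top v. \tag{3.5}$$

Moreover,

$$\|y_i'-x_k\|\le s_k+\frac{a_i}{|\sin\theta_i|}\le60s_k\le\frac{10\delta_k}{\eta}\le\frac{\epsilon}{2L}.$$

Hence $F(y_i')^\top v\ge\epsilon\cos(1/3)-\epsilon/2>0$. By (3.5), $F^\top e$ has strictly opposite signs at $y_0'$ and $y_1'$. Thus $y(v,\tau)$ exists and lies on the segment $[y_0',y_1']$, which proves the last bound in (3.4). $\square$

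For $j=0,1,2,\dots$, let $\mathcal K_j$ be the set of short iterations with $2^j\delta_*\le\delta_k<2^{j+1}\delta_*$. By (3.3), these sets contain all short iterations.

**Lemma 3.3** Each pair $(v,\tau)$ belongs to $\mathcal L_k$ for at most $6000\cdot2^j$ indices $k\in\mathcal K_j$.

**Proof.** Put $D=2^j\delta_*$, and let $k_1<\dots<k_m$ be these indices. We claim that

$$\sum_{k=k_i}^{k_{i+16}-1}\delta_k\ge\frac{\epsilon}{4L}\qquad\text{whenever }i+16\le m. \tag{3.6}$$

Suppose not. For every $k$ in this sum, $\|x_k-x_{k_i}\|<\epsilon/(4L)$, so the angle between $F(x_k)$ and $F(x_{k_i})$ is at most $\arcsin(1/4)$. The angle between $F(z_k)$ and $F(x_k)$ is at most $1/3$, and so is the angle between $F(x_{k_i})$ and $v$. These three bounds add up to less than $\pi/3$. Therefore $v^\top(x_k-x_{k+1})\ge\delta_k/2$.

The sum contains 16 indices from $\mathcal K_j$, so $v^\top(x_{k_i}-x_{k_{i+16}})\ge8D$. But by (3.4), both $v^\top x_{k_i}-\tau$ and $v^\top x_{k_{i+16}}-\tau$ lie in $(0,8D)$. This contradiction proves (3.6).

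By (3.2) and (3.6), $r_{k_i}-r_{k_{i+16}}\ge\epsilon\eta/(9L)$. By (3.4), all the numbers $r_{k_i}$ lie within $20D/\eta$ of $\|y(v,\tau)\|$. Hence

$$m\le16\Big(1+\frac{40D/\eta}{\epsilon\eta/(9L)}\Big)=16(1+360\cdot2^j)\le6000\cdot2^j.\qquad\square$$

**Theorem 3.3** Suppose that Assumption 3.1 holds, $n=2$, and $F$ is pseudo-monotone. Then, for an absolute constant $C$,

$$K\le CLR\,\epsilon^{-1}\eta^{-5/2}=O(\epsilon^{-1-5\mu/2}).$$

**Proof.** Put $K_0:=R/(\delta_*\sqrt\eta)=LR\,\epsilon^{-1}\eta^{-5/2}$. We count three groups of iterations.

(i) An iteration that is not short decreases $r_k$ by at least $\epsilon\eta^2/(41L)$, by (3.2). There are at most $41K_0$ of these.

(ii) By (3.1), at most $K_0$ iterations satisfy $\delta_k\beta_k\ge\delta_*R\sqrt\eta$.

(iii) Let $m_j$ be the number of remaining iterations in $\mathcal K_j$. Each has $\beta_k\le2^{-j}R\sqrt\eta$. By Lemma 3.2, its set $\mathcal L_k$ has measure at least $2^j\eta\delta_*/54$ and lies in

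$$\{(v,\tau):|\tau|\le10\cdot2^{-j}R\sqrt\eta\}.$$

The latter set has measure $40\pi\,2^{-j}R\sqrt\eta$. Integrating the bound of Lemma 3.3 over it gives

$$m_j\,\frac{2^j\eta\delta_*}{54}\le6000\cdot2^j\cdot40\pi\,2^{-j}R\sqrt\eta.$$

Thus $m_j\le C'2^{-j}K_0$ for an absolute constant $C'$. Summing over $j$ completes the proof. $\square$

# 4 Worst-Case Problems

In this section, we show that the three exponents cannot be reduced. We normalize $L=R=1$, which only rescales $\epsilon$, $Q$, $\xi_{\min}$ and $\xi_{\max}$. All linear systems are solved exactly, so (2.1) holds. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to0$ with the other parameters of Step 0 fixed. They are uniform over all iterations and all choices made by the method.

## 4.1. Construction

Each problem has a narrow valley that winds toward the solution. The valley traps the iterates and limits the length of their steps. The three problems differ in how slowly the valley approaches the solution.

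Put $Q_0=\min\{Q,1\}$ and $\bar\nu=\xi_{\max}(9\epsilon)^\lambda$. Let $\kappa=\bar\nu/Q_0$ in the general case and $\kappa=\sqrt{8\bar\nu/Q_0}$ in the symmetric case. Then $\kappa=\Theta(\epsilon^\mu)$. Set

$$\omega=4\epsilon,\qquad \ell=16\epsilon,\qquad w=\ell\kappa.$$

We identify $\mathbb R^2$ with $\mathbb C$, and write $u=u(x)$ for the first two coordinates of $x$.

For a small angle $b>0$ and $u\ne0$, define

$$N=e^{-\mathrm ib}\frac{u}{|u|},\qquad T=\mathrm iN,\qquad \zeta(u)=\cos b\,\log|u|-\sin b\,\arg u.$$

The coordinate $\zeta$ is defined modulo $2\pi\sin b$, and we use the representative nearest to zero. Let $h$ be the continuous function of period $2\pi\sin b$ that equals $\zeta/\ell$ for $|\zeta|\le30w$ and is affine on the rest of the period. Define $F(0)=0$ and

$$F(u)=\omega e^{-\mathrm ib}\big(\mathrm i+h(\zeta(u))\big)u. \tag{4.1}$$

**Problem 1.** The mapping (4.1) with $\sin b=5\sqrt\kappa$, started at $x_0=1$.

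**Problem 2.** The mapping (4.1) with $\sin b=30\kappa$, started at $x_0=1$.

**Problem 3.** The linear mapping $F(u,y)=(\mathrm i\omega e^{-\mathrm ib}u,\ y/4)$ on $\mathbb C\times\mathbb R$ with $\sin b=\ell\kappa^2$, started at $x_0=(1,0)$. For this problem we put

$$T=\big(\mathrm ie^{-\mathrm ib}u/|u|,\ 0\big),\qquad N=(0,1),\qquad \zeta=y/|u|.$$

In each problem, $T$ and $N$ are orthonormal. The valley is

$$V:=\{x:\ 1/2<|u|<2,\ |\zeta(x)|<30w\}.$$

**Lemma 4.1** For small $\epsilon$, each mapping is $\frac12$-Lipschitz, has the origin as its only zero, and satisfies $\|F(x)\|\ge\omega|u|$. Problems 1 and 3 are strongly monotone, and Problem 2 is quasar-monotone. On $V$, we have $\|F\|\le9\epsilon$ and

$$F=\omega|u|\Big(T+\frac\zeta\ell N\Big),\qquad \nabla\zeta=\frac N{|u|}+O(w),\qquad 0\le\hat F(x)^\top x=O(\sin b). \tag{4.2}$$

**Proof.** Consider Problems 1 and 2. For small $\epsilon$ we have $60w\le\pi\sin b$. So $h$ is well defined, and

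$$|h|\le30\kappa\le\sin b,\qquad -\frac{20\kappa}{\sin b}\le h'\le\frac1\ell.$$

Also $\nabla\zeta=N/|u|$. Hence, almost everywhere,

$$\nabla F(u)v=\omega e^{-\mathrm ib}(\mathrm i+h)v+\omega h'\,(N^\top v)N.$$

This Jacobian has norm at most $2\omega+\omega/\ell\le1/2$. In Problem 1,

$$v^\top\nabla F(u)v\ge\omega\big(5\sqrt\kappa-30\kappa-4\sqrt\kappa\big)\|v\|^2\ge\tfrac12\omega\sqrt\kappa\,\|v\|^2,$$

which proves strong monotonicity. In both problems,

$$F(u)^\top u=\omega|u|^2(\sin b+h\cos b)\in[0,\ 2\omega|u|^2\sin b].$$

In Problem 3, the symmetric part of the Jacobian is $\operatorname{diag}(\omega\sin b,\omega\sin b,1/4)$. Direct computation gives

$$|u|\nabla\zeta=N-\zeta\,(u/|u|,0),\qquad \Big(T+\frac\zeta\ell N\Big)^{\!\top}x=|u|\Big(\sin b+\frac{\zeta^2}{\ell}\Big),$$

and $\zeta^2/\ell\le900\sin b$ on $V$. The remaining assertions follow from the definitions. $\square$

We next define the matrices. For $x\in V$, put $m=\zeta(x)/\ell$ and

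$$e=\hat F(x)=\frac{T+mN}{\sqrt{1+m^2}},\qquad f=\frac{N-mT}{\sqrt{1+m^2}}.$$

In the general and symmetric cases, respectively, let

$$M(x)=Q_0(fe^\top-ef^\top),\qquad M(x)=\frac{Q_0}2\Big(e+\frac\kappa2f\Big)\Big(e+\frac\kappa2f\Big)^{\!\top}. \tag{4.3}$$

Both are positive semidefinite with norm at most $Q_0$. In the plane, the first is the constant matrix of multiplication by $-\mathrm iQ_0$. Outside $V$, put $M(x)=0$.

For $0<\nu\le\bar\nu$, take $a=\nu/Q_0$ in the first case and $a=\kappa/2+4\nu/(Q_0\kappa)$ in the second. Multiplying out shows that $(M(x)+\nu I)(f-ae)$ is a negative multiple of $e$. Hence, if $\tilde x_k\in V$ and $M_k=M(\tilde x_k)$, then

$$d_k\ \text{is a positive multiple of}\ f-ae,\quad\text{where }0<a\le\kappa. \tag{4.4}$$

## 4.2. Lower Bounds

**Lemma 4.2** Let $\epsilon$ be small. Suppose that $2/3\le|u(\tilde x_k)|\le3/2$, $|\zeta(\tilde x_k)|\le6w$, and $M_k=M(\tilde x_k)$. Then the search ray contains no $\epsilon$-solution. Every local step size gives $z_k\in V$ and

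$$\|z_k-\tilde x_k\|\le10w,\qquad \zeta(\tilde x_k)\le\zeta(z_k)\le\zeta(\tilde x_k)+2w,\qquad \delta_k\le20\ell\kappa^2. \tag{4.5}$$

**Proof.** By (4.4), with $T$, $N$ and $m$ evaluated at $\tilde x_k$,

$$\hat d_k=N-(m+a)T+O(\kappa^2).$$

In Problems 1 and 2, this gives $\hat d_k^\top\tilde x_k>0$, so $|u|$ increases along the ray. In Problem 3, the $u$-component of $d_k$ is parallel to $T$, so $|u|\ge|u(\tilde x_k)|\cos b$ along the ray. In both cases $\|F\|\ge\omega/2>\epsilon$ on the whole ray.

Let $y_s=\tilde x_k+s\hat d_k$ for $0\le s\le10w$. On this segment, $T$ and $N$ change by $O(w)=o(\kappa)$. While $y_s\in V$, (4.2) gives

$$\frac{d}{ds}\zeta(y_s)=\frac{1+o(1)}{|u(y_s)|}\in\Big[\frac12,2\Big].$$

So $|\zeta(y_s)|\le26w$, and the whole segment lies in $V$. Again by (4.2),

$$\hat F(y_s)^\top\hat d_k=\frac{\zeta(y_s)-\zeta(\tilde x_k)}{\ell}-a+o(\kappa). \tag{4.6}$$

At $s=10w$, the right-hand side is at least $4\kappa+o(\kappa)>0$. A local step therefore has $z_k=y_s$ with $s<10w$, and $\zeta(z_k)\ge\zeta(\tilde x_k)$.

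Since (4.6) is negative at $z_k$, we get $\zeta(z_k)-\zeta(\tilde x_k)\le2w$. Since it is at least $-2\kappa$, we get $\delta_k\le2\kappa s\le20\ell\kappa^2$. $\square$

**Theorem 4.1** There is a constant $C_1>0$, depending only on the fixed parameters of Algorithm 1, such that the following holds for all small $\epsilon$. Run Algorithm 1 with $M_k=M(\tilde x_k)$, exact solves, and any admissible choices of $\alpha_k$, $\xi_k$ and $\rho_k$. Then it needs at least

- (i) $C_1\epsilon^{-1-5\mu/2}$ iterations on Problem 1, for all step sizes;
- (ii) $C_1\epsilon^{-1-3\mu}$ iterations on Problem 2, for all local step sizes;
- (iii) $C_1\epsilon^{-2-4\mu}$ iterations on Problem 3, for all step sizes.

**Proof.** By Remark 2.1(ii), the step sizes are local in all three cases. Put $\psi_k=\|x_k\|^2$ and $P_k=x_{k+1}-\tilde x_k$. We show by induction that

$$\|x_k-x_{k-1}\|\le\frac{40\ell\kappa^2}{1-\alpha},\qquad |\psi_k-1|\le\frac14,\qquad |\zeta(x_k)|\le5w \tag{4.7}$$

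for all $k\le K_*:=\lfloor(4C_0\ell\kappa^2\sin b)^{-1}\rfloor$, where $C_0$ is specified in part (b).

The case $k=0$ is clear. Suppose that (4.7) holds for all $k\le J$, where $J<K_*$. Since $\ell\kappa^2=o(w)$ and $\|\nabla\zeta\|\le3$ on $V$, Lemma 4.2 applies at every $k\le J$. In particular, $\|P_k\|\le40\ell\kappa^2$. We verify the three bounds at $J+1$.

(a) *Step length.* The first bound follows from

$$x_{k+1}-x_k=\alpha_k(x_k-x_{k-1})+P_k. \tag{4.8}$$

It also shows that the segments $[x_k,x_{k+1}]$, $k\le J$, lie in $V$ and that $\zeta$ changes by $o(w)$ on each.

(b) *Distance to the solution.* Expanding Step 1 and (2.2) gives

$$\begin{aligned}\psi_{k+1}-\psi_k={}&\alpha_k(\psi_k-\psi_{k-1})+\alpha_k(1+\alpha_k)\|x_k-x_{k-1}\|^2\\&-\rho_k(2-\rho_k)\delta_k^2-2\rho_k\delta_k\hat F(z_k)^\top z_k.\end{aligned} \tag{4.9}$$

In every problem, $\ell\kappa^2\le\sin b$. So the last three terms are $O(\ell\kappa^2\sin b)$ by (4.2), (4.5) and (4.7). Since $\psi_0=\psi_{-1}$ and $\alpha<1$, we obtain

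$$|\psi_{k+1}-\psi_k|\le C_0\ell\kappa^2\sin b\qquad(k\le J),$$

with $C_0$ depending only on $\alpha$. Summing gives $|\psi_{J+1}-1|\le1/4$.

(c) *Confinement to the valley.* Suppose that $\varsigma\zeta(x_{J+1})>5w$ for a sign $\varsigma\in\{-1,1\}$. Let $k_0$ be the smallest index such that $\varsigma\zeta(x_k)\ge4w$ for all $k_0\le k\le J+1$. Then $k_0\ge1$ and $\varsigma\zeta(x_{k_0})=4w+o(w)$.

By (4.8), $x_{k+1}-x_k=\sum_{j\le k}a_{kj}P_j$, where $a_{jj}=1$ and $0\le a_{kj}\le\alpha^{k-j}$ for $j<k$. The mean value theorem gives points $y_k\in[x_k,x_{k+1}]$ with

$$\varsigma\big(\zeta(x_{J+1})-\zeta(x_{k_0})\big)=\sum_{k=k_0}^{J}\sum_{j\le k}a_{kj}\,\varsigma\nabla\zeta(y_k)^\top P_j. \tag{4.10}$$

The terms with $j<k_0$ add up to at most $120\ell\kappa^2/(1-\alpha)^2=o(w)$.

Now fix $j\ge k_0$. Then $\varsigma\zeta(\tilde x_j)\ge3w$, so $\varsigma\zeta(z_j)\ge w$ by (4.5). Put $G=N/|u|$, which is $4$-Lipschitz on $\{|u|\ge1/2\}$. Since $P_j=-\|P_j\|\hat F(z_j)$, (4.2) gives

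$$\varsigma G(z_j)^\top P_j\le-\frac\kappa3\|P_j\|.$$

Also $\|y_k-z_j\|=O((k-j+1)w)$, so $\nabla\zeta(y_k)=G(z_j)+O((k-j+1)w)$. Because $a_{jj}=1$, the terms of (4.10) with this $j$ add up to at most

$$\|P_j\|\Big(-\frac\kappa3+\frac{O(w)}{(1-\alpha)^2}\Big).$$

This is nonpositive for small $\epsilon$, since $w=o(\kappa)$. Hence $\varsigma\zeta(x_{J+1})\le4w+o(w)$, a contradiction. The induction is complete.

By (4.7) and Lemmas 4.1 and 4.2, no iterate or search ray with index at most $K_*$ provides an $\epsilon$-solution. Substituting $\ell=16\epsilon$, $\kappa=\Theta(\epsilon^\mu)$ and the three values of $\sin b$ into $K_*$ proves (i)–(iii). $\square$

**Remark 4.1** For $n>3$, extend Problem 3 by $\frac14I$ in the additional coordinates, and extend $x_0$ and $M$ by zeros. The run is unchanged. Together with Lemma 2.2 and Theorems 3.2 and 3.3, this proves every entry of Table 1.

## 4.3. Exact Jacobians and the Adaptive Line Search

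The matrices (4.3) were chosen to be unfavorable. We now show that exact Jacobians can be equally unfavorable. Call a rule for choosing $\alpha_k,\xi_k,t_k,\rho_k$ a *deterministic black-box rule* if it is deterministic and its only information about the problem consists of the matrices received so far and finitely many values of $F$ per iteration.

**Theorem 4.2** For every deterministic black-box rule and all small $\epsilon$, there are $1$-Lipschitz monotone mappings on $\mathbb R^2$ and $\mathbb R^3$, vanishing at the origin, for which the bounds in Theorem 4.1(i) and (iii), respectively, hold with $M_k$ equal to the Jacobian at $\tilde x_k$. In these iterations the Jacobian exists, has norm at most $Q$, and is symmetric in the symmetric case.

**Proof.** Run the rule through iteration $K_*$ on Problem 1 or 3 with the matrices (4.3). Let $S$ be the finite set consisting of the origin, the points $x_k,\tilde x_k,z_k$, and all other evaluated points. Let $m_0\in(0,1/2]$ be a strong monotonicity constant of $F$.

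Around the distinct points $y$ among the $\tilde x_k$, take disjoint closed balls of radius $r$ that contain no other point of $S$. On each ball, put

$$\varrho=\Big(\frac{\|x-y\|}{r}\Big)^{m_0/4},\qquad\chi=(1-\varrho)^2,$$

$$\tilde F(x)=(1-\chi)F(x)+\chi\big(F(y)+M(y)(x-y)\big).$$

Put $\tilde F=F$ elsewhere. Then $\tilde F$ is continuous, is locally Lipschitz away from the centers, and agrees with $F$ on $S$. Since $\chi\to1$ as $x\to y$, it is differentiable at $y$ with Jacobian $M(y)$.

On each ball,

$$\|x-y\|\,\|\nabla\chi\|=\frac{m_0}2\varrho(1-\varrho)\le\frac{m_0}4(1-\chi).$$

Also $\|F(y)+M(y)(x-y)-F(x)\|\le\frac32\|x-y\|$. Therefore, almost everywhere on the ball,

$$\nabla\tilde F=(1-\chi)\nabla F+\chi M(y)+E,\qquad \|E\|\le\frac{m_0}2(1-\chi).$$

This matrix is positive semidefinite and has norm at most $1$. So $\tilde F$ is monotone and $1$-Lipschitz.

On $\tilde F$ with exact Jacobians, the rule receives the same answers as in the original run. It therefore repeats that run. $\square$

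Finally, we compare these results with the line search of [13].

**Theorem 4.3** Suppose that every step size satisfies (1.3) at $\tilde x_k$.

(i) For the planar mapping $F(u)=\mathrm i\omega u$ with $x_0=1$, there are admissible matrices for which Algorithm 1 needs at least a constant times $\epsilon^{-2-4\mu}$ iterations.

(ii) For the fixed mapping $F(u)=\mathrm iu$, with $M_k=\nabla F$, exact solves, $\alpha_k=0$ and a sufficiently small fixed $x_0\ne0$, it needs at least a constant times $\epsilon^{-4\lambda}$ iterations.

**Proof.** In both cases, skew symmetry gives $F(z_k)^\top d_k=F(\tilde x_k)^\top d_k$ and $F(z_k)^\top z_k=0$.

(i) Use (4.3) with $e=\mathrm iu/|u|$ and $f=u/|u|$. As long as $1/2\le|\tilde x_k|\le2$, relation (4.4) holds and $|u|$ increases along the ray. By (1.3),

$$\sigma\varkappa_2\|z_k-\tilde x_k\|\le-F(z_k)^\top\hat d_k\le\kappa\|F(\tilde x_k)\|.$$

Since $\|F(z_k)\|\ge\|F(\tilde x_k)\|$, we get $\delta_k\le\kappa\|z_k-\tilde x_k\|=O(\epsilon\kappa^2)$. By (4.8) and (4.9), $|\psi_{k+1}-\psi_k|=O(\epsilon^2\kappa^4)$. So the iterates stay in this annulus, where the residual exceeds $\epsilon$, for at least a constant times $\epsilon^{-2}\kappa^{-4}$ iterations.

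(ii) Here $|d_k|\le|x_k|$ and $-F(z_k)^\top d_k=\nu_k|d_k|^2$. By (4.9), $|x_k|$ is nonincreasing. For small $x_0$, (1.3) therefore forces $t_k\le\nu_k/(\sigma\varkappa_2)\le1/2$. Hence $|z_k|\ge|x_k|/2$ and $\delta_k\le2\nu_k^2|x_k|/(\sigma\varkappa_2)$.

By (4.9), $\psi_{k+1}\ge\psi_k(1-C\psi_k^{2\lambda})$ for a constant $C$. Thus $\psi_k^{-2\lambda}$ grows by at most a constant per iteration. The residuals at $x_k$ and $z_k$, which are the ones tested in [13], are then at least a constant times $(k+1)^{-1/(4\lambda)}$. $\square$

Part (ii) uses the stopping test of [13], which checks only iterates and accepted points. It shows that an $O(\epsilon^{-2})$ bound for that method fails on a single fixed linear problem whenever $\lambda>1/2$. This includes the value $\lambda=1$ used in its experiments.

# 5 Conclusions

For Lipschitz pseudo-monotone equations and bounded positive semidefinite matrices, the best complexity that a line search can give the Newton-type projection framework is $\Theta(\epsilon^{-1-5\mu/2})$ in the plane and $\Theta(\epsilon^{-2-4\mu})$ in every higher dimension. The angular line search attains both without inertia or relaxation.

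For quasar-monotone equations, the answer is the same when $n\ge3$. In the plane, it is $\Theta(\epsilon^{-1-3\mu})$ among local line searches. We have not determined the optimal planar exponent for quasar-monotone mappings when nonlocal steps are allowed. Our bounds place it between $1+5\mu/2$ and $1+3\mu$.

## References

[1] Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432 (2025)

[2] Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 20(6), 2833–2852 (2010)

[3] Dang, C.D., Lan, G.: On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. *Comput. Optim. Appl.* 60, 277–310 (2015)

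[4] Golowich, N., Pattathil, S., Daskalakis, C., Ozdaglar, A.: Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. *COLT* (2020)

[5] Jang, U., Ryu, E.K.: Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947 (2026)

[6] Jiang, R., Yoon, T.: Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212 (2026)

[7] Manselli, P., Pucci, C.: Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38, 211–227 (1991)

[8] Monteiro, R.D.C., Svaiter, B.F.: Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. *SIAM J. Optim.* 22(3), 914–935 (2012)

[9] Nemirovsky, A.S., Yudin, D.B.: *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York (1983)

[10] Santaló, L.A.: *Integral Geometry and Geometric Probability.* Addison-Wesley, Reading (1976)

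[11] Solodov, M.V., Svaiter, B.F.: A globally convergent inexact Newton method for systems of monotone equations. In: Fukushima, M., Qi, L. (eds.) *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 355–369. Springer, Dordrecht (1998)

[12] Wolfe, P.: Convergence conditions for ascent methods. *SIAM Rev.* 11(2), 226–235 (1969)

[13] Xue, L.: An accelerated inexact Newton-type projection method for quasar-monotone nonlinear equations. Research report, Nanjing Foreign Language School

[14] Yin, J.H., Li, Y.B., Jian, D., Jiang, X.Z.: An inertial-relaxed Newton-type projection method for solving nonlinear equations with applications. *Numer. Linear Algebra Appl.* 33(1), e70067 (2026)

[15] Yoon, T., Ryu, E.K.: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML* (2021)
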